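# A short proof of the submodularity of subtree location costs on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir proved that eight standard costs of a subtree facility are submodular on every intersecting family of subtrees of a tree, and that four of them are modular. We give a shorter proof under the same hypotheses. Seven of the costs are handled by one observation: two subtrees containing a node $r$ meet any path starting at $r$ in nested segments. The eighth, the diameter, needs only the midpoint of a path and the triangle inequality. For a family given by its least member through each pair of nodes, the same observations allow a nonnegative combination of the eight costs to be minimized in strongly polynomial time by minimum cuts, without the ellipsoid method.

## Introduction

A facility such as a pipeline or a road system occupies a connected part of the network that it serves. When the network is a tree, the facility is a subtree. Its cost depends on its own size and on its distances from the customers.

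Tamir [10] showed that many models of this kind share the property of submodularity. His theorem concerns the following costs.

1. The total weight of the nodes of the facility.
2. The largest weight of one of its nodes.
3. The total weight of its edges.
4. The largest weight of one of its edges.
5. The total weight of the edges leaving it.
6. Its diameter, for nonnegative edge lengths.
7. A sum of arbitrary functions of the individual service distances (the median objective).
8. A maximum of nondecreasing functions of these distances (the center objective).

All eight are submodular on intersecting pairs of subtrees, and the odd-numbered ones are modular. Tamir deduced strongly polynomial solvability from the ellipsoid method [2], which can now be replaced by general combinatorial algorithms for submodular minimization [4, 8]. Puerto and Tamir [7] later proved submodularity for ordered median objectives with nonincreasing nonnegative weights, and fast algorithms exist for special cases, e.g., [9]. We know of no proof of the complete list other than the one in [10].

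That proof uses separate arguments for the different costs. The cut is treated by dividing edges into five classes. The median and center objectives rest on a case analysis of closest points among three subtrees. The diameter is treated by projecting a node onto a union of two paths and computing distances through the projection.

Our proof roots the tree at a node common to the two facilities. Every cost except the diameter then becomes a sum or a maximum of terms, each depending on a single path from the root. On that path one facility contains the other, so passing to union and intersection can only interchange the two values of a term. This removes both the edge classification and the closest-point case analysis, and it treats (2), (4) and (8) together. For the diameter, a midpoint replaces the projection and the distance computation.

Several ingredients are borrowed. Rooted subtrees are a standard tool [5], and it is a familiar device to measure a service distance by the uncovered part of a path from the root. For distances, the interchange of values is the conclusion of [10, Lemma 2.3], which we prove anew. The use of monotonicity for maxima and the easy case of the diameter argument follow [10]. The midpoint of a longest path is classical in the theory of tree centers [3], and the network in Section 3 is Picard's [6]. The only outside result we use is that a minimum cut can be found in strongly polynomial time [1], and it is needed only in Section 3.

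## 1. The location model

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and nonnegative edge lengths. Write $P(x,y)$ for the path between $x$ and $y$, and $d(x,y)$ for its length. A *subtree* is a nonempty connected subgraph. It contains the path between any two of its nodes, so it is determined by its node set. The distance $d(S,C)$ between two subtrees is the least distance from a node of $S$ to a node of $C$. Let $X(S)$ be the set of edges with exactly one end in $S$.

Nodes and edges carry real weights $\beta_v$ and $\alpha_e$ of any sign. The customers are subtrees $C_1,\dots,C_p$, where $p\ge1$. Customer $i$ has an arbitrary real function $g_i$ and a nondecreasing real function $h_i$. The eight costs of a subtree $S$ are

$$
\begin{aligned}
f_1(S)&=\sum_{v\in S}\beta_v, & f_2(S)&=\max_{v\in S}\beta_v,\\
f_3(S)&=\sum_{e\in S}\alpha_e, & f_4(S)&=\max_{e\in S}\alpha_e,\\
f_5(S)&=\sum_{e\in X(S)}\alpha_e, & f_6(S)&=\max_{x,y\in S}d(x,y),\\
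f_7(S)&=\sum_{i=1}^p g_i(d(S,C_i)),\qquad & f_8(S)&=\max_{1\le i\le p}h_i(d(S,C_i)).
\end{aligned}
$$

If $S$ has no edge, put $f_4(S)=\omega$, where $\omega$ is any fixed number with $\omega\le\min_e\alpha_e$.

A family $\mathscr F$ of subtrees is *intersecting* if it contains $A\cup B$ and $A\cap B$ whenever $A,B\in\mathscr F$ share a node. A function $f$ is *submodular* on $\mathscr F$ if all such pairs satisfy

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).\tag{1.1}$$

It is *modular* if equality always holds. We call $f$ *monotone* if it is either nondecreasing or nonincreasing with respect to inclusion.

## 2. Submodularity along rooted paths

Fix a node $r$. Call a real function $\varphi$ of the subtrees containing $r$ *radial* if there is a path $P$ starting at $r$ such that $\varphi(S)$ depends only on $S\cap P$. Note that $S\cap P$ is an initial segment of $P$, and that any function of a radial function is radial.

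**Lemma 2.1.** *Let $r$ be any node.*

(a) *If $\varphi$ is radial and the subtrees $A,B$ contain $r$, then $\varphi(A\cup B)$, $\varphi(A\cap B)$ are the numbers $\varphi(A)$, $\varphi(B)$ in some order.*

(b) *For each node $v$, edge $e$ and subtree $C$, the indicators of $v\in S$, of $e\in S$ and of $e\in X(S)$ are radial, and so is $d(S,C)$.*

**Proof.** (a) Initial segments of $P$ are nested, say $A\cap P\subseteq B\cap P$. Then on $P$ the union agrees with $B$ and the intersection agrees with $A$.

(b) For $v$ take $P(r,v)$. For $e$ take the path from $r$ whose last edge is $e$. For $C$ take a path $P=P(r,c)$ whose only node in $C$ is $c$, and write $S\cap P=P(r,s)$. An edge of $P(s,c)$ lies in neither $S$ nor $C$, so deleting it separates $S$ from $C$. Thus every path from $S$ to $C$ uses all these edges, and $d(S,C)=d(s,c)$. □

### 2.1. Modular costs

**Theorem 2.2.** *The costs $f_1,f_3,f_5,f_7$ are modular on every intersecting family of subtrees.*

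**Proof.** Given intersecting subtrees $A,B$, choose $r\in A\cap B$. By Lemma 2.1(b), each of these costs is a sum of radial functions. By Lemma 2.1(a), each summand satisfies (1.1) with equality. □

### 2.2. Submodular costs

A *midpoint* of a path is a point that divides it into two halves of equal length. If it falls inside an edge, we regard that edge as subdivided there. This changes no diameter.

**Lemma 2.3.** *If a subtree $S$ contains a path of length $2\rho$ with midpoint $m$, then $d(x,m)+\rho\le f_6(S)$ for every node $x$ of $S$.*

**Proof.** The path $P(m,x)$ starts along at most one of the two halves. The other half extends it to a path in $S$ of length $d(x,m)+\rho$. □

**Theorem 2.4.** *For nonnegative edge lengths and nondecreasing $h_i$, the costs $f_2,f_4,f_6,f_8$ are submodular on every intersecting family of subtrees.*

**Proof.** Let $A,B$ be subtrees with a common node $r$.

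Each $f\in\{f_2,f_4,f_8\}$ is a maximum of radial functions. For $f_2$, the term of a node $v$ is $\beta_v$ if $v\in S$ and $\min_u\beta_u$ otherwise. For $f_4$, the term of an edge $e$ is $\alpha_e$ if $e\in S$ and $\omega$ otherwise. For $f_8$, the terms are $h_i(d(S,C_i))$. Applying Lemma 2.1(a) to every term gives

$$\max\{f(A\cup B),f(A\cap B)\}=\max\{f(A),f(B)\}.$$

Since $f$ is monotone,

$$\min\{f(A\cup B),f(A\cap B)\}\le\min\{f(A),f(B)\}.$$

The sum of these two relations is (1.1).

For $f_6$, let $P(x,y)$ be a longest path of $A\cup B$. If it lies in one of the two subtrees, say $A$, then $f_6(A\cup B)=f_6(A)$ and $f_6(A\cap B)\le f_6(B)$, which gives (1.1). Otherwise we may assume $x\in A$ and $y\in B$. Take a longest path of $A\cap B$, with length $2\rho$ and midpoint $m$. It lies in both $A$ and $B$, so the triangle inequality and Lemma 2.3 give

$$f_6(A\cup B)+f_6(A\cap B)\le\bigl(d(x,m)+\rho\bigr)+\bigl(d(y,m)+\rho\bigr)\le f_6(A)+f_6(B).\qquad\square$$

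Theorems 2.2 and 2.4 together are Tamir's theorem.

## 3. Minimization by cuts

The same two lemmas yield polynomial solvability directly. We assume that the lengths and weights are rational, and that the values $g_i(d(v,C_i))$ and $h_i(d(v,C_i))$, $v\in V$, are given rational numbers.

The family $\mathscr F$ is specified in the way customary for submodular minimization. For each pair of nodes $r,v$, possibly equal, we are given the least member $F(r,v)$ containing both, or are told that no member contains both. For the family of all subtrees, $F(r,v)=P(r,v)$.

**Theorem 3.1.** *Let the data and a nonempty intersecting family $\mathscr F$ be given as above. Let $f=\sum_{k=1}^8\lambda_kf_k$, where the $\lambda_k$ are rational and $\lambda_2,\lambda_4,\lambda_6,\lambda_8\ge0$. Then $f$ can be minimized over $\mathscr F$ in strongly polynomial time, using $O(n^5p)$ minimum cuts in networks with $n+2$ nodes.*

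**Proof.** A *guess* consists of two nodes $r,q$ and three numbers

$$t_2\in\{\beta_v: v\in V\},\qquad t_4\in\{\omega\}\cup\{\alpha_e:e\in E\},\qquad t_8\in\{h_i(d(v,C_i)):v\in V,\ 1\le i\le p\}.$$

There are $O(n^5p)$ guesses. Call $S\in\mathscr F$ *admissible* for a guess if

$$r,q\in S,\qquad f_6(S)=d(r,q),\qquad f_k(S)\le t_k\quad(k=2,4,8).$$

For each guess, minimize $f_{\rm odd}=\sum_{k\text{ odd}}\lambda_kf_k$ over the admissible subtrees, if there are any. Among the subtrees found, return one with the least value of $f$.

This returns an optimum. Indeed, let $S^*$ be optimal, and consider the guess in which $P(r,q)$ is a longest path of $S^*$ and $t_k=f_k(S^*)$. Then $S^*$ is admissible. The subtree found for this guess is therefore no worse than $S^*$ in $f_{\rm odd}$, and by admissibility it is no worse in any even-numbered cost.

It remains to handle one guess. Take $r$ as the root. A radial function is a constant plus a sum of node weights over $S$: give each node $v\ne r$ of its path the change in the function when the initial segment is extended by $v$. Hence

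$$f_{\rm odd}(S)=\text{constant}+\sum_{v\in S}w_v$$

with explicitly computed weights $w_v$.

Admissibility forces $r$ and $q$ into the node set $Y$ of $S$. Its other requirements translate as follows.

- A set $Y\ni r$ is the node set of a member of $\mathscr F$ exactly when, for each $v\in Y$, the subtree $F(r,v)$ exists and has all its nodes in $Y$. For sufficiency, take the union of these subtrees. This forbids some nodes and imposes implications $v\in Y\Rightarrow v'\in Y$.
- The condition $f_k(S)\le t_k$ bounds each term of $f_k$ in the proof of Theorem 2.4. Each term is monotone and radial, so its bound holds always, holds never, forces one node of its path, or forbids one. If it holds never, discard the guess.
- By Lemma 2.3 and the triangle inequality, $f_6(S)=d(r,q)$ holds exactly when all nodes of $S$ are within distance $d(r,q)/2$ of a midpoint of $P(r,q)$. This forbids the nodes farther away.

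Form a network on $V$ together with a source $\sigma$ and a sink $\tau$. Add an arc $v\to\tau$ of capacity $w_v$ if $w_v>0$, and an arc $\sigma\to v$ of capacity $-w_v$ if $w_v<0$. Add arcs of infinite capacity from $\sigma$ to each forced node, from each forbidden node to $\tau$, and from $v$ to $v'$ for each implication.

The cut with source side $\{\sigma\}\cup Y$ is finite exactly when $Y$ is the node set of an admissible subtree. Its capacity is then

$$\sum_{v\in Y}w_v+\sum_{v:\,w_v<0}|w_v|.$$

So one minimum cut solves the problem for this guess, or shows that no subtree is admissible. Such a cut can be found in strongly polynomial time [1]. □

## 4. Concluding remarks

Section 2 establishes all the modularity and submodularity statements of [10], including arbitrary signs of the weights, customers that are subtrees, and nonmonotone functions in the median objective. The further consequences drawn there from the general theory in [2] depend only on these statements, so they follow as before. They include minimization with an excluded clutter or under a parity constraint, which Theorem 3.1 does not address.

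We have not tried to reduce the number of cuts in Theorem 3.1. Its purpose is to show that solving the basic model requires no general algorithm for submodular minimization.
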